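\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}

\title{Accelerating the Frank-Wolfe Algorithm without Net Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of [Song, Xu, Yang and Zhang, 2022] on the Frank-Wolfe algorithm over the convex hull of $n$ points in $\R^d$. That theorem offers two algorithms.
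\begin{itemize}
\item One preprocesses in time $\wt O(nd^{\omega-1}+dn^{1+o(1)})$ and spends $\wt O(d+n^\rho)$ per iteration.
\item The other preprocesses in time $\wt O(nd)$ and spends $\wt O(d+n)$ per iteration.
\end{itemize}
We obtain both from a single algorithm, which preprocesses in time $\wt O(nd)$ and spends $\wt O(d+n^\rho)$ per iteration. Each search direction is defined without reference to the hash tables, which serve only to find it quickly. A union bound over the iterations then replaces the net arguments. The proof uses textbook probability and no external data structure theorem.
\end{abstract}

\section{Introduction}

An iterative optimization method often solves nearly the same subproblem in every round, and a data structure can share work between the rounds. The Frank-Wolfe algorithm~\cite{fw56} is a basic example. Over the convex hull of $n$ points in $\R^d$, each round looks for the point best aligned with the negative gradient. A scan does this in $O(nd)$ time. Hashing is faster, but its usual analysis assumes that the query is independent of the hash functions, whereas the gradient depends on the earlier answers.

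Song, Xu, Yang and Zhang~\cite{sxyz22}, improving on~\cite{xss21}, handle this dependence in two ways: 1).\ They keep $\wt O(d)$ Johnson-Lindenstrauss maps, attach copies of the near neighbor structure of~\cite{alrw17} to each, and take union bounds over two layers of nets. Preprocessing uses fast matrix multiplication. 2).\ They invoke the adaptive distance estimation theorem of~\cite{cn22} and scan all $n$ estimates.

We remove the dependence instead. In each round, fresh coordinate samples define an estimate of every inner product, and we evaluate these estimates on a fresh sample of about $\sqrt n$ points. The answer is defined by the following rule.
\begin{quote}
Return the best sampled point, unless the best point overall beats it by a fixed margin. In that case, return the best point overall.
\end{quote}
Only about $\sqrt n$ points are better than the best sampled point. So in the second case the winner is well separated from almost all the data, and a simple hash table finds it. The rule does not mention the table, so the queries it generates are independent of the table. The analysis for a fixed query is therefore enough.

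\paragraph{Roadmap.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:alg} gives the problem and the algorithm. Section~\ref{sec:main} states the main theorem, proves it from the later sections, and derives the theorem of~\cite{sxyz22}. Section~\ref{sec:conclusion} concludes. Section~\ref{sec:prelim} collects standard tools, Section~\ref{sec:ds} analyzes the data structure, and Section~\ref{sec:large} treats very large error parameters.

\section{Related work}\label{sec:related}

\subsection{Frank-Wolfe Algorithms}

Convergence under an inexact direction search is well understood~\cite{j13,fg16}, and Lemma~\ref{lem:fw} is a known bound of this type. The reduction to inner product search on the sphere is from~\cite{xss21}. The use of Frank-Wolfe steps to find the shortest vector in a convex hull goes back to Gilbert~\cite{g66}.

\subsection{Adaptive Data Structures for Optimization}

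A common route to adaptivity is to keep enough independent copies to cover a net of queries~\cite{cn20,xss21,sxyz22,bgg26}. Closest to our approach is the work of Andoni, Haris, Kelman and Onak~\cite{ahko26}. They show that fair near neighbor search is robust, because its answers do not depend on the preprocessing randomness. We use the same principle. Their query time depends on a density ratio of the data, and their variants without this dependence use differential privacy and about $\sqrt T$ copies for $T$ queries. Our answer rule controls the density with a random sample and needs logarithmically many tables. This rule is our main contribution.

The two subroutines are known in substance, and we prove what we need about them. The estimator is the $\ell_2$ sampling of Clarkson, Hazan and Woodruff~\cite{chw12}, with a median of means as in~\cite{t19}. The table is a version of the tensored Gaussian filters of~\cite{c17,ahmps22}, searched like the product codes of~\cite{bdgl16}; see also~\cite{p21}. Ranking a shortlist by estimates, to make the dependence on $d$ additive, also appears in~\cite{bgg26}.

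\section{Faster Frank-Wolfe with a Simpler Data Structure}\label{sec:alg}

\subsection{Problem Formulation}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean. The notation $\wt O$ hides factors polylogarithmic in $n$, $d$, the number of rounds $T$ and the inverse failure probability $1/\delta$. We count real arithmetic operations, allow uniform and Gaussian samples, and treat numerical constants depending only on $n$ as given. By repeating points, we assume $n\ge3$.

\begin{problem}\label{prob:task}
Let $S=\{s_1,\dots,s_n\}\subset\R^d$ have convex hull $\B$ of diameter $D_{\max}$. Let $f:\R^d\to\R$ be convex and $\beta$-smooth, that is,
\[
0\le f(b)-f(a)-\langle\nabla f(a),b-a\rangle\le\tfrac\beta2\|b-a\|^2\qquad\text{for all }a,b.
\]
One gradient evaluation costs $\T_f$. Given $\epsilon>0$ and any $w_0\in\B$, find $w_T\in\B$ with $f(w_T)\le f^*+\epsilon$, where $f^*=\min_\B f$.
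\end{problem}

\subsection{Our Algorithm}

We keep the normalization of~\cite{xss21,sxyz22}.

\begin{definition}\label{def:transform}
Fix $C>0$ and maps $\psi_1,\psi_2:\B\to\mathbb S^{d+2}$, computable in time $\T_f+O(d)$ and $O(d)$ respectively, such that
\begin{equation}\label{eq:transform}
C\,\langle\psi_1(a),\psi_2(b)\rangle=\langle a-b,\nabla f(a)\rangle\qquad\text{for all }a,b\in\B.
\end{equation}
\end{definition}

To construct such maps, divide $(\nabla f(a),\langle a,\nabla f(a)\rangle)$ and $(-b,1)$ by upper bounds $D_x$ and $D_y$ on their norms. Then pad each to unit length in its own extra coordinate. This gives $C=D_xD_y$.

The direction search is performed by the following data structure. The extra point $x_0=0$ will stand for staying at the current iterate.

\begin{theorem}[Adaptive inner product search]\label{thm:ds}
Let $x_1,\dots,x_n\in\mathbb S^{d-1}$ and $x_0=0$. Let $c,\delta\in(0,1)$, $0<r\le1/\sqrt2$ and $T\ge1$. Algorithm~\ref{alg:ds} has the following guarantees.
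\begin{itemize}
\item \textsc{Init} takes $\wt O(nd)$ time and space.
\item \textsc{QueryMax} takes $\wt O\big(d+(cr)^{-2}\min\{n,n^{1-(1-c)^2r^2+o(1)}\}\big)$ time in the worst case.
\item Consider $T$ unit queries, each of which may depend on the earlier answers. With probability at least $1-\delta$, every query $q$ receives an index $a\in\{0,\dots,n\}$ with
\[
\langle q,x_a\rangle\ge\max_{i\in[n]}\langle q,x_i\rangle-(1-c/5)r.
\]
\end{itemize}
\end{theorem}

\begin{algorithm}[ht]
\caption{Inner product search. Ties go to the smallest index.}\label{alg:ds}
\begin{algorithmic}[1]
\Procedure{Init}{$x_1,\dots,x_n,c,r,T,\delta$}
\State $\sigma\gets cr/5$, \ $\gamma\gets(1-c)r$, \ $L\gets\lceil\ln((n+2)T/\delta)\rceil$
\State Build $L$ independent tables with parameter $\gamma$ \Comment{Lemma~\ref{lem:table}}
\EndProcedure
\Procedure{QueryMax}{$q$}
\State Draw fresh coordinates, defining estimates $z_a$ of $\langle q,x_a\rangle$ \Comment{Lemma~\ref{lem:est}}
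\Statex \hspace{3em}(We set $z_0=0$. An estimate is computed only when it is used.)
\State $P\gets\{0\}\cup\{\lceil L\sqrt n\rceil$ fresh independent uniform indices from $[n]\}$
\State $j\gets\arg\max_{a\in P}z_a$
\State $K\gets\{0\}\cup\{$indices returned by \textsc{List}$(q,z_j+\sigma)$ in some table$\}$\label{line:K}
\State $i\gets\arg\max_{a\in K}z_a$
\State \Return $i$ if $z_i>z_j+r-3\sigma$, and $j$ otherwise
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Accelerated Frank-Wolfe}\label{alg:fw}
\begin{algorithmic}[1]
\State \textsc{Init}$(\psi_2(s_1),\dots,\psi_2(s_n),c,r,T,\delta)$
\For{$t=0,\dots,T-1$}
\State $a\gets\textsc{QueryMax}(\psi_1(w_t))$
\State $v_t\gets s_a$ if $a\ne0$, and $v_t\gets w_t$ otherwise
\State $w_{t+1}\gets w_t+\frac2{t+2}(v_t-w_t)$
\EndFor
\State \Return $w_T$
\end{algorithmic}
\end{algorithm}

\section{Convergence and Runtime Analysis}\label{sec:main}

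Table~\ref{tab:compare} compares the bounds. Here $\T_{\mathrm{mat}}(d,d,n)$ is the time to multiply a $d\times d$ matrix by a $d\times n$ matrix.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}\hline
\bf Reference & \bf Space & \bf Preprocessing & \bf Cost per iteration\\\hline\hline
\cite{j13} & $dn$ & $0$ & $dn+\T_f$\\\hline
\cite{xss21} & $dn^{1+o(1)}+d^2n$ & $d^2n^{1+o(1)}$ & $dn^\rho+\T_f$\\\hline
\cite{sxyz22}, Choice 1 & $dn^{1+o(1)}$ & $\T_{\mathrm{mat}}(d,d,n)+dn^{1+o(1)}$ & $d+n^\rho+\T_f$\\\hline
\cite{sxyz22}, Choice 2 & $dn$ & $dn$ & $d+n+\T_f$\\\hline
This paper & $dn$ & $dn$ & $d+n^\rho+\T_f$\\\hline
\end{tabular}
\caption{Bounds for fixed $c$ and $r$, up to logarithmic factors.}\label{tab:compare}
\end{table}

\begin{theorem}[Main result]\label{thm:main}
Let $c,r,\delta\in(0,1)$ with $r\le\epsilon/C$. Problem~\ref{prob:task} can be solved with probability at least $1-\delta$ using
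\begin{itemize}
\item $\wt O(nd)$ space and preprocessing time,
\item $T=1+\lfloor10\beta D_{\max}^2/(c\epsilon)\rfloor$ iterations,
\item $\T_f+\wt O\big(d+(cr)^{-2}\min\{n,n^{1-(1-c)^2r^2+o(1)}\}\big)$ time per iteration.
\end{itemize}
\end{theorem}

\begin{corollary}[Theorem 4.1 of~\cite{sxyz22}, with faster preprocessing]\label{cor:source}
Let $c,r\in(0,1)$ with $r\le\epsilon/C$, and put $\theta=\frac{1-r}{1-cr}$. Problem~\ref{prob:task} can be solved with probability $1-1/\mathrm{poly}(n)$ in $O(1+c^{-2}\beta D_{\max}^2/\epsilon)$ iterations, with $\wt O(nd)$ space and preprocessing time, and with either of the following costs per iteration.
\begin{itemize}
\item \textbf{Choice 1.} For fixed $c,r$, the cost is $\T_f+\wt O(d+n^\rho)$ with $\rho=2\theta-\theta^2$. If $r\le\epsilon/(2C)$, one can take $\rho=2\theta^2-\theta^4$.
\item \textbf{Choice 2.} The cost is $\T_f+\wt O(d+\rho n)$ with $\rho=\max\{1,(1-1/r)^2/c^2\}$.
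\end{itemize}
\end{corollary}

The Herding result of~\cite{sxyz22} is the case $f(w)=\frac12\|w-\mu\|^2$, where $\beta=1$ and $\T_f=O(d)$.

\begin{remark}[Comparison with the printed statement]
1).\ The condition $r\le\epsilon/C$ is absent from the statement in~\cite{sxyz22}, but is used in Case~1 of its proof. That proof also suppresses logarithms and, in Choice~1, factors depending on $c$ and $r$.

2).\ The exponent printed there is $2\theta^2-\theta^4+o(1)$. It is derived by putting $\bar c^{\,2}=1/\theta$ into the exponent $2/\bar c^{\,2}-1/\bar c^{\,4}$ of~\cite{alrw17}. This substitution actually gives $2\theta-\theta^2$, a value that also appears in the data structure section of~\cite{sxyz22}. We prove this corrected exponent for every admissible $C$ and all $r\le\epsilon/C$.

3).\ We also obtain the printed exponent. In~\cite[Definition 3.2]{sxyz22}, $C$ is an unspecified constant. Replacing $D_x$ by $2D_x$ doubles it, and for this doubled constant Corollary~\ref{cor:source} gives the printed exponent for all $r\le\epsilon/C$. For the smallest admissible $C$ and $\epsilon/(2C)<r\le\epsilon/C$, we claim the corrected exponent and not the printed one.
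\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $r>1/\sqrt2$, then $\epsilon>C/\sqrt2$, and Lemma~\ref{lem:large} finds an $\epsilon$-optimal point during preprocessing. We move there in the first step and stay. Otherwise we run Algorithm~\ref{alg:fw}.

\textbf{Convergence.} Let $x_i=\psi_2(s_i)$, and let $a$ be the answer in round $t$. By~\eqref{eq:transform}, $\langle w_t-v_t,\nabla f(w_t)\rangle=C\langle\psi_1(w_t),x_a\rangle$. This also holds for $a=0$, where both sides vanish. By Theorem~\ref{thm:ds}, with probability at least $1-\delta$ the hypothesis of Lemma~\ref{lem:fw} holds with $\Delta=(1-c/5)rC\le(1-c/5)\epsilon$. Hence
\[
f(w_T)-f^*\le(1-c/5)\epsilon+\frac{2\beta D_{\max}^2}{T+1}\le\epsilon.
\]

\textbf{Space and time.} An iteration costs $\T_f+O(d)$ plus one query, so the bounds follow from Theorem~\ref{thm:ds} in dimension $d+3$.
\end{proof}

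\subsection{Proof of Corollary~\ref{cor:source}}

\begin{proof}
If $\epsilon>C/\sqrt2$, Lemma~\ref{lem:large} meets all the bounds. So assume $r\le\epsilon/C\le1/\sqrt2<3/4$.

\textbf{Choice 1.} Since $(1-c/4)(1-cr)>1-c$, we have
\[
(1-c/4)r>\frac{(1-c)r}{1-cr}=1-\theta.
\]
Theorem~\ref{thm:main} with parameters $(c/4,r)$ thus has exponent strictly below $1-(1-\theta)^2=2\theta-\theta^2$, and the gap absorbs the $o(1)$. If $r\le\epsilon/(2C)$, use parameters $(c/4,2r)$. Since $2(1-\theta)\ge1-\theta^2$, the exponent is then strictly below $1-(1-\theta^2)^2=2\theta^2-\theta^4$.

\textbf{Choice 2.} Use parameters $(1/2,r)$, and note that $r^{-2}\le16(1-1/r)^2\le16\rho$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both running times of~\cite{sxyz22} follow from one data structure with nearly linear preprocessing. A net makes a structure correct even on queries chosen with knowledge of its random bits. Frank-Wolfe sees only the answers, so it is enough to define the answers without those bits.

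\section{Preliminary}\label{sec:prelim}

\subsection{Probability Tools}

Besides the inequalities of Markov and Chebyshev, we use three textbook facts.

\begin{fact}[see~\cite{blm13}]\label{fact}\leavevmode
\begin{enumerate}
\item[(a)] If $h$ independent events each have probability at most $1/4$, then at least half of them occur with probability at most $e^{-h/8}$.
\item[(b)] If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector and $t\ge0$, then $\Pr[F-\mathbb EF\ge t]\le e^{-t^2/(2\ell^2)}$.
\item[(c)] The maximum of $m$ independent standard Gaussians has mean $(1+o(1))\sqrt{2\ln m}$ as $m\to\infty$.
\end{enumerate}
\end{fact}

\subsection{Frank-Wolfe with Additive Error}

\begin{lemma}[see~\cite{j13,fg16}]\label{lem:fw}
Let $w_{t+1}=w_t+\eta_t(v_t-w_t)$ with $\eta_t=2/(t+2)$, where $v_t\in\B$ satisfies
\[
\langle w_t-v_t,\nabla f(w_t)\rangle\ge\max_{s\in S}\langle w_t-s,\nabla f(w_t)\rangle-\Delta
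\]
for $0\le t<T$. If $T\ge1$, then $f(w_T)-f^*\le\Delta+2\beta D_{\max}^2/(T+1)$.
\end{lemma}

\begin{proof}
Put $e_t=f(w_t)-f^*-\Delta$. By convexity, the maximum above is at least $f(w_t)-f^*$. Smoothness then gives $e_{t+1}\le(1-\eta_t)e_t+\eta_t^2\beta D_{\max}^2/2$, and so
\[
(t+1)(t+2)e_{t+1}\le t(t+1)e_t+2\beta D_{\max}^2.
\]
Sum over $0\le t<T$.
\end{proof}

\section{Inner Product Search Data Structure}\label{sec:ds}

Throughout this section, $q,x_1,\dots,x_n$ are unit vectors in $\R^d$, and $y_a=\langle q,x_a\rangle$.

\subsection{Estimating Inner Products}

\begin{lemma}\label{lem:est}
Given $q$, $\sigma\in(0,1)$ and an integer $L\ge1$, in time $O(d+L\sigma^{-2}\log(2d))$ one can draw a sample of size $O(Ld)$ that defines estimates $z_1,\dots,z_n$. Each $z_a$ is computable in time $O(L\sigma^{-2})$ and satisfies $\Pr[|z_a-y_a|>\sigma]\le e^{-L}$.
\end{lemma}

\begin{proof}
If $d\le\sigma^{-2}$, take $z_a=y_a$. Otherwise draw coordinates $J$ with $\Pr[J=\ell]=q_\ell^2$, by binary search in the prefix sums. The variable $(x_a)_J/q_J$ has mean $y_a$ and second moment at most $\|x_a\|^2=1$. By Chebyshev's inequality, its average over $\lceil4/\sigma^2\rceil$ independent draws errs by more than $\sigma$ with probability at most $1/4$. Let $z_a$ be the median of $8L+1$ independent averages, and apply Fact~\ref{fact}(a). The same draws serve every $a$.
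\end{proof}

\subsection{A Gaussian Table for a Fixed Query}

\begin{lemma}\label{lem:table}
Let $\gamma\in(0,1)$. In $\wt O(nd)$ time and space one can build a random table with an operation \textsc{List}$(q,\tau)$ such that, for some $N\le\sqrt n+\min\{n,n^{1-\gamma^2+o(1)}\}$:
\begin{itemize}
\item \textsc{List} always takes $\wt O(d+N)$ time and returns $\wt O(N)$ indices.
\item Fix $q$, $\tau\ge0$ and $i\in[n]$ independently of the table. If $y_i\ge\tau+\gamma$ and at most $\sqrt n$ indices $a$ have $y_a>\tau$, then \textsc{List}$(q,\tau)$ misses $i$ with probability at most $1/e$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Construction.} Let $m=\lceil\ln n\rceil$ and $k=\lceil\log_mn\rceil$, so $m^k\le mn$. Let $M>0$ be the expected maximum of $m$ independent standard Gaussians. By Fact~\ref{fact}(c),
\[
A:=kM^2/2=(1+o(1))\ln n.
\]
Draw independent standard Gaussian vectors $g_{b,\ell}\in\R^d$ for $b\in[k]$ and $\ell\in[m]$. The table is an array with one cell for each word $u\in[m]^k$. Store the index $a$ in the cell $h(a)$ whose $b$-th letter is $\arg\max_\ell\langle g_{b,\ell},x_a\rangle$. This takes $O(kmnd)=\wt O(nd)$ time. Given $q$, the \emph{score} of a cell is
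\[
Z(u)=\frac1{kM}\sum_{b=1}^k\langle g_{b,u_b},q\rangle.
\]

\textbf{Concentration.} For fixed $q$, $u$, $a$ and $t\ge0$, and for either sign,
\begin{equation}\label{eq:tail}
\Pr[Z(u)\ge t]\le e^{-At^2},\qquad\Pr[\pm(Z(h(a))-y_a)\ge t]\le e^{-At^2}.
\end{equation}
The first bound holds because $Z(u)$ is a centered Gaussian of variance $1/(2A)$. For the second, write $q=y_ax_a+q^\perp$. The variables $\xi_{b,\ell}=\langle g_{b,\ell},x_a\rangle$ determine $h(a)$, and they are independent of the variables $\langle g_{b,\ell},q^\perp\rangle$. Hence $kM\cdot Z(h(a))$ is distributed as
\[
y_a\sum_{b=1}^k\max_\ell\xi_{b,\ell}+\sqrt{k(1-y_a^2)}\;\xi_0,
\]
where $\xi_0$ is a further independent standard Gaussian. This function of $\xi$ has mean $kMy_a$, and its squared Lipschitz constant is at most $ky_a^2+k(1-y_a^2)=k$. Apply Fact~\ref{fact}(b) to it and to its negative.

\textbf{Query.} Put $\lambda=2/\sqrt A$, $p=e^{-A(\gamma-\lambda)_+^2}$ and $N=\sqrt n+np$. Then $p\le1$ and $p\le e^{-A\gamma^2+4\sqrt A}=n^{-\gamma^2+o(1)}$, as required.

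\textsc{List}$(q,\tau)$ visits the cells of score at least $\tau+\gamma-\lambda$ and outputs their indices. It stops early if the number of cells visited plus indices output exceeds $4(m+1)N$. To enumerate the cells, compute the $km$ products $\langle g_{b,\ell},q\rangle$ and search the prefixes of words depth first. Enter a prefix only if its best completion, which takes the largest product in each remaining position, reaches the threshold. There are no dead ends, so each cell costs $\wt O(1)$ time.

\textbf{Correctness.} By~\eqref{eq:tail} and $\tau\ge0$, each cell reaches the threshold with probability at most $p$. The same bound holds for the cell $h(a)$ whenever $y_a\le\tau$. Without early stopping, the expected number of cells plus indices is thus at most
\[
mnp+\sqrt n+np\le(m+1)N.
\]
By Markov's inequality, we stop early with probability at most $1/4$. By~\eqref{eq:tail}, the cell $h(i)$ falls below the threshold with probability at most $e^{-A\lambda^2}=e^{-4}$. Finally, $1/4+e^{-4}<1/e$.
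\end{proof}

\subsection{Putting Things Together}

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
\textbf{Space and time.} There are $L=\wt O(1)$ tables. A query calls \textsc{List} on each and computes $|P|+|K|=\wt O(N)$ estimates, in total time $\wt O(d+\sigma^{-2}N)$. Since $\gamma^2\le1/2$, the term $\sqrt n$ in $N$ is dominated by the stated bound.

\textbf{The ideal run.} Replace Line~\ref{line:K} of Algorithm~\ref{alg:ds} by $K=\{0,\dots,n\}$, so that $i$ becomes the overall maximizer $i^*$ of the estimates. Run the whole interaction with this procedure, using the same coins as the real run for the fresh samples and for whoever chooses the queries. This \emph{ideal run} never reads the tables, so it is independent of them.

Consider one query $q$ of the ideal run, and let $\tau=z_j+\sigma$. Define three events.
\begin{itemize}
\item[$E_1$:] $|z_a-y_a|\le\sigma$ for all $a$.
\item[$E_2$:] $P$ contains one of the $\lceil\sqrt n\rceil$ indices $a\in[n]$ with the largest $y_a$.
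\item[$E_3$:] If $E_1$ and $E_2$ hold and $z_{i^*}>z_j+r-3\sigma$, then some table lists $i^*$ on input $(q,\tau)$.
\end{itemize}
The samples are drawn after $q$ is chosen. So $E_1$ fails with probability at most $ne^{-L}$ by Lemma~\ref{lem:est}, and $E_2$ fails with probability at most $(1-1/\sqrt n)^{L\sqrt n}\le e^{-L}$.

For $E_3$, condition on the entire ideal run and suppose that the premise holds. Since $0\in P$, we have $\tau\ge0$. By $E_1$, every $a\in P$ has $y_a\le\tau$, so by $E_2$ at most $\sqrt n$ indices have $y_a>\tau$. Moreover,
\[
y_{i^*}\ge z_{i^*}-\sigma>\tau+r-5\sigma=\tau+\gamma.
\]
Lemma~\ref{lem:table} applies to each of the $L$ independent tables, so $E_3$ fails with probability at most $e^{-L}$.

By a union bound, all three events hold at all $T$ ideal queries, except with probability $(n+2)Te^{-L}\le\delta$. Assume that they do.

\textbf{The real run equals the ideal run.} Suppose that the earlier answers agree. Then the two runs have the same $q$, $z$ and $j$. If $z_{i^*}\le z_j+r-3\sigma$, no index passes the final test, and both runs return $j$. Otherwise $E_3$ puts $i^*$ in the real set $K$, and both return $i^*$. By induction, all answers agree.

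\textbf{Accuracy.} In both cases the answer $a$ has $z_a\ge z_{i^*}-(r-3\sigma)$. By $E_1$,
\[
y_a\ge\max_iy_i-(r-\sigma)=\max_iy_i-(1-c/5)r.\qedhere
\]
\end{proof}

\section{Large Error Parameters}\label{sec:large}

By~\eqref{eq:transform} and convexity, every point of $\B$ is $C$-optimal. The next lemma shows that no search is needed for $\epsilon>C/\sqrt2$ either.

\begin{lemma}\label{lem:large}
In $O(nd)$ time, without evaluating $f$ or $\nabla f$, one can find $w\in\B$ with $f(w)-f^*\le C/\sqrt2$.
\end{lemma}

\begin{proof}
Let $X$ be the convex hull of the unit vectors $x_i=\psi_2(s_i)$, and let $p$ be its shortest vector. Every $v\in X$ has $\langle p,v-p\rangle\ge0$, and therefore
\[
\|v-p\|^2\le\|v\|^2-\|p\|^2,\qquad\|v-2p\|\le\|v\|\le1.
\]
Apply Lemma~\ref{lem:fw} to $\|\cdot\|^2$ on $X$ with $\Delta=0$. By the first inequality, a constant number of exact steps gives a convex combination $u=\sum_i\alpha_ix_i$ with $\|u-p\|\le1/200$. Output $w=\sum_i\alpha_is_i$.

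Let $w^*=\sum_i\alpha_i^*s_i$ minimize $f$ on $\B$, and put $v=\sum_i\alpha_i^*x_i\in X$. By the second inequality, $\|v-2u\|\le1.01$. For $t\in[0,1]$, let $a_t=w+t(w^*-w)$ and $q_t=\psi_1(a_t)$. Averaging~\eqref{eq:transform} over $b=s_i$ with the weights $\alpha$ and $\alpha^*$ gives
\[
\langle q_t,u+t(v-u)\rangle=0,\qquad-\frac{\mathrm d}{\mathrm dt}f(a_t)=C\langle q_t,v-u\rangle.
\]
The first identity implies $(1+t)\langle q_t,v-u\rangle=\langle q_t,v-2u\rangle\le1.01$. Integrating the second,
\[
f(w)-f^*\le1.01\,C\int_0^1\frac{\mathrm dt}{1+t}=1.01\,C\ln2<C/\sqrt2.\qedhere
\]
\end{proof}

\end{document}
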